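# Covert and Tamper-Resilient Learning of Fourier Coefficients of Every Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is *covert* if its membership queries, together with their answers, look like random examples. An observer then cannot detect the learner, and gains nothing that random examples would not give. Covert algorithms for finding large Fourier coefficients have had one of two limitations. Either they find only coefficients of logarithmic degree, or they need several servers, one of which the observer cannot see.

We give a covert Goldreich–Levin algorithm that finds coefficients of every degree while the observer sees the entire transcript. Under the planted XOR assumption it runs in polynomial time for every threshold $n^{-o(1)}$. For inverse-polynomial thresholds it runs in polynomial time against observers of any fixed polynomial size. With no assumption it is statistically covert in time $2^{O(\sqrt n)}$ for constant thresholds. The target need not be efficiently computable, and the algorithm tolerates an efficient adversary who reads all the queries before altering the answers.

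## 1 Introduction

We study the problem of finding large Fourier coefficients in the *covert learning* model of Canetti and Karchmer [5]. Let $G=\mathbb F_2^n$. A *target* is any function $f:G\to[-1,1]$. A query $x$ returns an independent label in $\{\pm1\}$ with mean $f(x)$, and a *random example* is a uniform point with its label. Write $\chi_s(x)=(-1)^{s\cdot x}$ and $\hat f(s)=\mathbf E_x[f(x)\chi_s(x)]$. For $0<\tau\le 1/2$, a learner *finds the $\tau$-heavy coefficients* if, for every target and with probability at least $1-1/n$, it outputs a list containing all $s$ with $|\hat f(s)|\ge\tau$.

The *transcript* is the sequence of queries and labels. A learner is *$(S,\eta)$-covert* if, for every target, no circuit of size $S$ distinguishes the transcript from equally many random examples with advantage above $\eta$. It is *covert* if all polynomial-size circuits have negligible advantage. The simulator required in [5] can then simply output random examples.

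The Goldreich–Levin algorithm [10, 18] finds the heavy coefficients in time $\mathrm{poly}(n,1/\tau)$, but its queries satisfy conspicuous linear relations. With random examples alone the task contains learning parity with noise (LPN), and the fastest algorithm we know of for constant $\tau$ takes time $2^{O(n/\log n)}$ [4, 7].

Two covert algorithms lie between these extremes. That of Canetti and Karchmer [5] finds the heavy coefficients whose degree, the Hamming weight of $s$, is $O(\log n)$. That of Holmgren and Jawale [12] handles every degree, provided that part of the transcript stays hidden. They leave open whether parities can be learned agnostically and covertly in polynomial time from a single oracle, even to constant accuracy.

### 1.1 Our Results

We show that they can, under the following assumption. For $3\le m\le N$, let $U$ be the uniform distribution on $G^N$. For $z\in G$, sample $P_z$ by choosing a uniform hidden set of $m$ positions and conditioning $U$ on the vectors in those positions summing to $z$. Let $\alpha_{n,N,m}(S)$ be the largest advantage of a size-$S$ circuit in distinguishing $P_0$ from $U$. Call $m=m(n)\ge3$ *admissible* if $m\to\infty$ and $m=O(\log n)$.

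**Assumption XOR($m$).** For every constant $c$, $\alpha_{n,n^2,m}(n^c)$ is negligible in $n$.

This is the planted XOR assumption [1], stated for circuits. Christ and Gunn [6] use it with logarithmic $m$ to build pseudorandom codes. Any other fixed polynomial could replace $n^2$. For admissible $m$, all attacks we know of take time $n^{\Omega(m)}$.

**Theorem 1.** *Assume XOR($m$) for an admissible $m$, and let $\tau^{-m}\le n^{O(1)}$. There is a covert, non-adaptive, polynomial-time learner that finds the $\tau$-heavy coefficients.*

Thus $m=\Theta(\log n)$ handles every constant $\tau$, and the assumption for all admissible $m$ handles every $\tau=n^{-o(1)}$. For $\tau=1/\mathrm{poly}(n)$ we do not obtain polynomial time and negligible advantage together. We do obtain an arbitrarily large polynomial gap between learner and observer.

**Theorem 2.** *Assume XOR($m$) for all admissible $m$. For every constant $c\ge1$ there is a non-adaptive learner that finds the $\tau$-heavy coefficients with $Q=\mathrm{poly}(n,1/\tau)\ge n/\tau$ queries, runs in time $\tilde O(Q^2)$, and is $(Q^c,Q^{-c})$-covert.*

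With no assumption, the same protocol is still much faster than the known passive algorithms.

**Theorem 3.** *For $\tau\ge2^{-n}$ there is a non-adaptive learner that finds the $\tau$-heavy coefficients in time $2^{O(\sqrt{n\log(1/\tau)})}$ and whose transcript is within statistical distance $2^{-n}$ of random examples.*

In Section 2.5 we also let an efficient adversary read the whole transcript and replace the labels. Any parity that it can name, and that correlates with the labels it returns, still appears in the learner's list. We prove Theorem 3 first, since it needs the least machinery.

### 1.2 Discussion of Related Work and Applications

**Covert Learning.** Figure 1 compares the known results. Canetti and Karchmer also treat parities with independent label noise of low rate. For logarithmic degree and $\tau=1/\mathrm{poly}(n)$, their security guarantee is stronger than that of Theorem 2. The multi-server setting goes back to Ishai et al. [14]. Anand et al. [2] study quantum variants and remark on the scarcity of new algorithms in the original model.

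| Reference | Observer sees | Degree | Time | Observer's size | Assumption |
|---|---|---|---|---|---|
| [5] | everything | $O(\log n)$ | $\mathrm{poly}(n,1/\tau)$ | any polynomial | subexponential LPN |
| [12] | $k-1$ of $k$ servers | any | $\mathrm{poly}(n,1/\tau)$ for constant $k$ | unbounded | none |
| Theorem 1 | everything | any | $\mathrm{poly}(n)$ for $\tau=n^{-o(1)}$ | any polynomial | planted XOR |
| Theorem 2 | everything | any | $\mathrm{poly}(n,1/\tau)$ | fixed polynomial | planted XOR |
| Theorem 3 | everything | any | $2^{O(\sqrt{n\log(1/\tau)})}$ | unbounded | none |

*Figure 1: Covert algorithms for finding the $\tau$-heavy coefficients.*

**Agnostic Learning.** Heavy coefficients can be boosted into accurate hypotheses [11, 15, 16], and this can be done covertly.

**Corollary 1.** *Let $\Lambda\ge1$ and $0<\varepsilon<1$. Suppose the hypotheses of Theorem 1 hold with $\tau=\varepsilon/(8\Lambda)$. There is a covert polynomial-time learner that, for every target and with probability at least $1-1/n$, outputs a randomized classifier whose error on a random example $(x,y)$ is at most*
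$$\min_{p:\ \sum_s|\hat p(s)|\le\Lambda}\ \tfrac12\,\mathbf E\max\{0,1-yp(x)\}+\varepsilon .$$

For Boolean $p$, the quantity being minimized is the error of $p$. So parities, and parity decision trees with $n^{o(1)}$ leaves, are covertly and agnostically learnable to accuracy $n^{-o(1)}$. The minimum is zero if the target is an OR of $k$ ANDs of parities and $\Lambda=2k+1$. Such targets may have no nonconstant coefficient of low degree.

**Model Extraction.** Karchmer [17] showed that covert learners defeat defenses that monitor the distribution of queries. Our theorems extend this to the classes above. Section 2.5 also covers defenses that keep state and perturb their answers.

**Additive Shares and Shuffling.** Hiding values by shuffling their additive shares is due to Ishai et al. [13]. Ghazi, Pagh and Velingker [9] and Balle et al. [3] applied it to private aggregation. Lemma 4 is the subset-sum argument behind those results, in the second-moment form of [9, Lemma 1]. Gascón et al. [8] gave computational versions based on syndrome decoding. In our setting each share also carries a label, which the reduction may be unable to compute and an adversary may alter. Most of our work concerns these labels.

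### 1.3 Haystack Protocol

We use Rackoff's pairwise independent version of Goldreich–Levin. Like Holmgren and Jawale [12], we multiply the labels of a tuple of individually random queries. All tuples go to the same oracle, in random order and mixed with decoys.

The parameters are $m$, $N$ and a failure probability $\delta$. Let $T=2^\ell-1$ be the least number of this form with
$$T\ge 20(n+m)^2\,\tau^{-2m-2}/\delta, \tag{1}$$
and let $Q=mT+N$. Write $e_1,\dots,e_n$ for the standard basis of $G$.

> **Algorithm 1: Haystack Encoder**
>
> 1. Draw a uniform matrix $M\in\mathbb F_2^{n\times\ell}$.
> 2. For each nonzero $w\in\mathbb F_2^\ell$, draw a uniform $i_w\in[n]$. Then draw $m$ *shares* from $G$, uniformly subject to having sum $z_w=Mw+e_{i_w}$.
> 3. Draw $N$ uniform *decoys* from $G$.
> 4. Query all shares and decoys in a uniformly random order $x_1,\dots,x_Q$.
> 5. For each $w$, remember $i_w$ and the set $I_w\subset[Q]$ of positions of its shares.

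> **Algorithm 2: Decoder**, on answers $y_1,\dots,y_Q$
>
> 1. For each $\sigma\in\mathbb F_2^\ell$ and $i\in[n]$, compute $V_i(\sigma)=\sum_{w:\,i_w=i}(-1)^{\sigma\cdot w}\prod_{j\in I_w}y_j$.
> 2. Let $s(\sigma)\in G$ have $i$th bit $1$ exactly when $V_i(\sigma)<0$.
> 3. Return the list $\mathcal L$ of all $s(\sigma)$ and their bitwise complements.

Both algorithms run in time $\tilde O(Q^2)$.

**Covertness Intuition.** The learner knows which queries belong together and pays $\tau^{-O(m)}$ for multiplying their labels. The observer faces $\binom Nm$ candidate tuples. Adding decoys makes the observer's search harder without weakening the learner's signal.

This explains why the queries look random. The labels need a further argument, because a target that is hard to compute could give away the relations among the shares. We show that if it did, the target would correlate with a singular vector of a certain matrix indexed by $G\times G$. A small circuit can evaluate this matrix only on polynomially many of its $2^n$ diagonals. That turns out to be enough to compute the singular vector, by carrying a sample of its values across the cube one coordinate at a time. Hence only an efficiently computable part of the target matters to the observer.

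## 2 Analysis

**Overview.** We first show that decoding depends only on pairs of tuples, and that hiding many tuples reduces to hiding one. A second-moment calculation then gives Theorem 3. For Theorems 1 and 2 we replace the target by an efficient one and apply the assumption. Finally we combine hiding with the pairwise decoding condition to handle tampering.

### 2.1 Preliminaries

**Notation.** For functions on $G$ we write $\langle g,h\rangle=\mathbf E_x[g(x)h(x)]$ and $\|g\|^2=\langle g,g\rangle$. A kernel $K:G\times G\to\mathbb R$ acts by $(K\psi)(x)=\mathbf E_{x'}[K(x,x')\psi(x')]$. A real function has *size $S$* if a Boolean circuit of size $S$ outputs its value in binary.

**Labeled Distributions.** If $X$ is a distribution on sequences of points, $X^f$ denotes the result of labeling each point independently according to $f$. For $\mathbf z=(z_1,\dots,z_k)\in G^k$, sample $\mathrm{Mix}(\mathbf z)$ by splitting each $z_i$ into $m$ shares, adding $N$ decoys, and shuffling. Conditioned on $M$ and the indices $i_w$, the transcript of Algorithm 1 is $\mathrm{Mix}(\mathbf z)^f$ with $k=T$. It therefore suffices to prove covertness for each fixed $\mathbf z$.

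### 2.2 Common lemmas

**Lemma 1.** *Let $y\in[-1,1]^Q$, $s\in G$ and $\rho\in[-1,1]$ be random variables with any joint distribution with the encoder's coins. Define*
$$A_w=\prod_{j\in I_w}y_j\chi_s(x_j),\qquad \xi_{w,i}=n\,\mathbf 1[i_w=i]\,A_w-\rho^m .$$
*Suppose $\beta\ge0$ and $\mathbf E[\xi_{w,i}\xi_{w',i}]\le\beta$ for all $i$ and all $w\ne w'$. Then*
$$\Pr\big[|\rho|\ge\tau\text{ and }s\notin\mathcal L\big]\le n\tau^{-2m}(4n/T+\beta).$$

*Proof.* Let $\sigma=M^{\top}s$. The shares of $w$ sum to $z_w$, so $\prod_{j\in I_w}\chi_s(x_j)=(-1)^{\sigma\cdot w+s_{i_w}}$. Hence
$$\bar\xi_i:=\frac1T\sum_w\xi_{w,i}=\frac nT(-1)^{s_i}V_i(\sigma)-\rho^m .$$
Suppose that $|\rho|\ge\tau$ and that $|\bar\xi_i|<\tau^m$ for all $i$. Then every $(-1)^{s_i}V_i(\sigma)$ has the sign of $\rho^m$, so $s$ is $s(\sigma)$ or its complement.

We have $\mathbf E\,\xi_{w,i}^2\le\mathbf E(n\mathbf 1[i_w=i]+1)^2=n+3\le4n$. Thus $\mathbf E\,\bar\xi_i^2\le4n/T+\beta$. Markov's inequality and a union bound over $i$ finish the proof. ∎

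Distinct nonzero $w,w'$ are linearly independent over $\mathbb F_2$, so $Mw$ and $Mw'$ are independent and uniform. Consequently:

$$\text{the }2m\text{ shares of }w\text{ and }w'\text{ are independent, uniform, and independent of }(i_w,i_{w'}). \tag{2}$$

**Lemma 2.** *Suppose each query $x$ is answered independently from a distribution on $[-1,1]$ that depends only on $x$ and has mean $f(x)$. With probability at least $1-\delta$, the list $\mathcal L$ contains every $s$ with $|\hat f(s)|\ge\tau$.*

*Proof.* Fix such an $s$ and let $\rho=\hat f(s)$. By (2), $\xi_{w,i}$ and $\xi_{w',i}$ are independent with mean zero. Lemma 1 with $\beta=0$ and (1) give $\Pr[s\notin\mathcal L]\le\delta\tau^2$. By Parseval's identity there are at most $\tau^{-2}$ such $s$. ∎

**Lemma 3.** *Suppose a test distinguishes $\mathrm{Mix}(z_1,\dots,z_k)^f$ from random examples with advantage $\eta$. Then, for some $i$, a test obtained from it by permuting and fixing inputs distinguishes $P_{z_i}^f$ from $U^f$ with advantage at least $\eta/k$.*

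*Proof.* In hybrid $i$, split $z_1,\dots,z_i$ as usual and replace all other shares by uniform points. For some $i$, the test distinguishes hybrids $i-1$ and $i$ with advantage at least $\eta/k$.

Before the final shuffle, take the $i$th tuple and $N-m$ decoys and order these $N$ points randomly. This does not change either hybrid. With their labels, the $N$ points have distribution $P_{z_i}^f$ in hybrid $i$ and $U^f$ in hybrid $i-1$. The other points, their labels and the final permutation are independent of them, and have the same distribution in both hybrids. Fix these to values that maximize the advantage. ∎

### 2.3 Analysis of Covertness against Unbounded Observers

**Lemma 4.** *For every $z$, the statistical distance between $P_z$ and $U$ is at most $\frac12\big(2^n/\binom Nm\big)^{1/2}$.*

*Proof.* Let $Z$ count the sets of $m$ positions whose vectors sum to $z$. The density of $P_z$ relative to $U$ is $2^nZ/\binom Nm$. Under $U$, the sums over distinct nonempty sets are uniform and pairwise independent. The density therefore has mean $1$ and variance at most $2^n/\binom Nm$. The statistical distance is half its mean absolute deviation, so the Cauchy–Schwarz inequality gives the bound. ∎

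*Proof of Theorem 3.* Take $\delta=1/n$, $m=\lceil3\sqrt{n/\log_2(1/\tau)}\rceil$ and $N=\lceil m(T^28^n)^{1/m}\rceil$. Both $T$ and $N$ are $2^{O(\sqrt{n\log(1/\tau)})}$, and Lemma 2 gives correctness. Moreover $\binom Nm\ge(N/m)^m\ge T^28^n$. Labeling cannot increase statistical distance. By Lemmas 3 and 4, the transcript is within $\frac T2(2^n/(T^28^n))^{1/2}\le2^{-n}$ of random examples. ∎

### 2.4 Analysis of Covertness against Efficient Observers

We first pass from sum zero to an arbitrary sum.

**Lemma 5.** *For every $z$, a circuit of size $S$ distinguishes $P_z$ from $U$ with advantage at most $3\alpha_{n,N,m}(S+nN)$.*

*Proof.* Write $\alpha=\alpha_{n,N,m}(S+nN)$, and let $C(X)$ be the circuit's acceptance probability on $X$. Add $z$ to each vector independently with probability $1/2$. This preserves $U$ and maps $P_0$ to $\frac12(P_0+P_z)$. Once its coins are fixed, the map costs at most $nN$ gates. Hence $|\frac12C(P_0)+\frac12C(P_z)-C(U)|\le\alpha$. Since also $|C(P_0)-C(U)|\le\alpha$, the claim follows. ∎

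Next is the regularity lemma of Trevisan, Tulsiani and Vadhan [20], with its short proof.

**Lemma 6.** *Let $f$ be a target and let $\gamma$ be a power of $1/2$. For every $S$ there is a target $h$ of size $\mathrm{poly}(S,1/\gamma)$ such that $|\langle f-h,\phi\rangle|\le\gamma$ for all $\phi:G\to[-1,1]$ of size $S$.*

*Proof.* Start with $h=0$. While some $\phi$ violates the bound, replace $h$ by $h\pm\gamma\phi$, using the sign of $\langle f-h,\phi\rangle$, and clip to $[-1,1]$. Each step lowers $\|f-h\|^2$ by at least $\gamma^2$, so there are at most $\gamma^{-2}$ steps. ∎

Lemma 6 lets us relabel a point that is independent of all the others. A share is determined by the rest of its tuple, so we need more. Say that $K:G\times G\to[-1,1]$ has *diagonals of size $S$* if, for each $d\in G$, the function $x\mapsto K(x,x+d)$ has size $S$. The circuits for different $d$ may be unrelated, so $K$ itself can require exponential size.

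**Lemma 7.** *Let $K$ have diagonals of size $S$, and let $\theta$ and $\gamma$ be powers of $1/2$. Suppose $K\psi=\lambda\phi$ and $K^\top\phi=\lambda\psi$, where $\|\phi\|=\|\psi\|=1$ and $\lambda\ge\theta$. There is a function $\tilde\phi:G\to[-1/\theta,1/\theta]$ of size $\mathrm{poly}(S,n,1/\theta,1/\gamma)$ with $\|\tilde\phi-\phi\|\le\gamma$.*

*Proof.* Since $|K|\le1$, we have $\lambda\le1$, and $|\phi|,|\psi|\le1/\theta$ everywhere.

*A polynomial.* Let $D$ be the least odd integer with $D\ge\pi/(2\lambda)$, so that $\sin(\pi/2D)\le\lambda$. Define
$$q(t)=\sin\!\Big(D\arcsin\frac{t\sin(\pi/2D)}{\lambda}\Big).$$
Up to sign and a scaling of the argument, this is the Chebyshev polynomial of degree $D$. It is odd and $q(\lambda)=1$. On $[-1,1]$ it satisfies $|q|\le1$, and hence $|q'|\le D^2$ by Markov's inequality for polynomials. Set $\kappa=\gamma/(8nD^2)$.

*A sample that works under every shift.* There are points $u_1,\dots,u_R\in G$, with $R=O(n/(\kappa\theta)^2)$ a power of two, such that for all $x,v\in G$,
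$$\Big|\frac1R\sum_jK(x,v+u_j)\psi(v+u_j)-\lambda\phi(x)\Big|\le\kappa,\qquad
\Big|\frac1R\sum_jK(v+u_j,x)\phi(v+u_j)-\lambda\psi(x)\Big|\le\kappa. \tag{3}$$
Indeed, for independent uniform points, Hoeffding's inequality bounds the failure probability of each of these $2\cdot4^n$ conditions by $2e^{-R\kappa^2\theta^2/2}$.

Let $\phi_v=(\phi(v+u_j))_{j\le R}$ and $\psi_v=(\psi(v+u_j))_{j\le R}$. For a vector $a$, write $|a|$ for its Euclidean norm divided by $\sqrt R$.

*Moving between shifts.* For $v,v'\in G$, let $B$ be the $R\times R$ matrix with entries $K(v+u_i,v'+u_j)/R$. Its Frobenius norm, and hence its operator norm, is at most $1$. Put
$$H=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},\qquad a=\begin{pmatrix}\phi_v\\ \psi_{v'}\end{pmatrix}.$$
By (3), $|Ha-\lambda a|\le2\kappa$. Each eigenvalue $t$ of the symmetric matrix $H$ lies in $[-1,1]$, so $|q(t)-1|\le D^2|t-\lambda|$. Expanding $a$ in an eigenbasis gives $|q(H)a-a|\le2D^2\kappa$.

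Because $q$ is odd and bounded by $1$,
$$q(H)=\begin{pmatrix}0&W_{v,v'}\\W_{v,v'}^\top&0\end{pmatrix}$$
for a matrix $W_{v,v'}$ of operator norm at most $1$. Therefore
$$|W_{v,v'}\psi_{v'}-\phi_v|\le2D^2\kappa,\qquad |W_{v,v'}^\top\phi_v-\psi_{v'}|\le2D^2\kappa. \tag{4}$$

*Crossing the cube.* Given $v\in G$, let $v_k$ agree with $v$ on the first $k$ coordinates and be zero elsewhere. Starting from the fixed vector $a_0=\phi_0$, compute
$$a_k=W_{v_k,v_{k-1}}\,W_{v_{k-1},v_{k-1}}^\top\,a_{k-1}\qquad(k=1,\dots,n).$$
Both matrices are contractions, so (4) gives $|a_k-\phi_{v_k}|\le|a_{k-1}-\phi_{v_{k-1}}|+4D^2\kappa$. Thus $|a_n-\phi_v|\le4nD^2\kappa=\gamma/2$.

*The circuit.* Whatever $v$ is, this computation evaluates $K(x,x+d)$ only for
$$d\in\{u_i+u_j:\ i,j\le R\}+\{0,e_1,\dots,e_n\}.$$
Hardwire the circuits for these at most $(n+1)R^2$ diagonals. Also hardwire $\phi_0$ and the coefficients of $q$, rounded to polynomially many bits. Changing each coefficient by at most $\epsilon$ changes each $W$ by at most $D\epsilon$ in operator norm, so the rounding can be made to move $a_n$ by at most $\gamma/2$. The remaining arithmetic is exact. It uses polynomially many bits, since $a_n$ has degree at most $2nD$ in the entries of $K$.

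We now have a circuit of the stated size whose output $a(v)$ satisfies $|a(v)-\phi_v|\le\gamma$ for every $v$. By averaging, some index $j$ has $\mathbf E_v(a(v)_j-\phi(v+u_j))^2\le\gamma^2$. Let $\tilde\phi(x)$ be $a(x+u_j)_j$ clipped to $[-1/\theta,1/\theta]$. Clipping cannot increase the error. ∎

**Lemma 8 (Labels do not help).** *Let $f$ be any target and $z\in G$. If a circuit $C$ of size $S$ distinguishes $P_z^f$ from $U^f$ with advantage $\varepsilon$, then a circuit of size $\mathrm{poly}(S,n,N,1/\varepsilon)$ distinguishes $P_z$ from $U$ with advantage at least $\varepsilon/2$.*

*Proof.* Let $\theta$ be the largest power of $1/2$ that is at most $\varepsilon/(12N)$. Let $S_1$ be a sufficiently large constant times $S+n$. Let $S_2\ge S_1$ be the size bound of Lemma 7 for diagonals of size $S_1$, threshold $\theta$ and error $\theta/4$. Apply Lemma 6 with size $S_2$ and error $\theta^2/2$ to obtain $h$. Put $g=f-h$, so that $\|g\|\le2$.

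We claim that for every $K$ with diagonals of size $S_1$ and every $r:G\to[0,1]$,
$$|\langle g,Kr\rangle|\le3\theta. \tag{5}$$
Take a singular value decomposition $K(x,x')=\sum_a\lambda_a\phi_a(x)\psi_a(x')$. Then $\sum_a\lambda_a^2=\mathbf E K^2\le1$ and
$$\langle g,Kr\rangle=\sum_a\lambda_a\langle g,\phi_a\rangle\langle\psi_a,r\rangle .$$
The terms with $\lambda_a<\theta$ contribute at most $\theta\|g\|\|r\|\le2\theta$ in absolute value. If $\lambda_a\ge\theta$, then $\theta\tilde\phi_a$ from Lemma 7 is one of the functions covered by Lemma 6, so
$$|\langle g,\phi_a\rangle|\le|\langle g,\tilde\phi_a\rangle|+\|g\|\cdot\theta/4\le\theta .$$
These terms contribute at most $\theta\sum_a\lambda_a|\langle\psi_a,r\rangle|\le\theta$, by Cauchy–Schwarz. This proves (5).

Now switch the labels from $f$ to $h$, one position at a time, under each of $U$ and $P_z$. Under $P_z$, condition on the hidden set. Switching position $j$ changes the acceptance probability by $\frac12|\mathbf E[g(x_j)\Delta]|$. Here $\Delta\in\{-1,0,1\}$ is the output of $C$ with $y_j=1$ minus its output with $y_j=-1$. There are two cases.

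*Case 1: the distribution is $U$, or $j$ is outside the hidden set.* Then $x_j$ is independent of all other points and labels. Once those are fixed, $\Delta$ is a function of $x_j$ of size at most $S_1$. The change is at most $\theta^2/4$.

*Case 2: $j$ is in the hidden set.* Choose another position $j'$ in that set. Write $x=x_j$ and $d=x_j+x_{j'}$, and let $\omega$ consist of the other $N-2$ points and their labels. Since $m\ge3$, the points $x$ and $d$ are independent and uniform. Given both, the distribution of $\omega$ depends only on $d$. Let $r_b(x')$ be the probability that $y_{j'}=b$ given $x_{j'}=x'$ in the current hybrid. Then
$$\mathbf E[g(x_j)\Delta]=\sum_{b=\pm1}\mathbf E_d\,\mathbf E_{\omega\mid d}\ \mathbf E_x\big[g(x)\,\Delta(x,x+d,b,\omega)\,r_b(x+d)\big].$$
For each $b$ and $d$, choose $\omega_{b,d}$ to maximize the absolute value of the innermost expectation. Define $K_b(x,x+d)=\pm\Delta(x,x+d,b,\omega_{b,d})$, with the sign that makes this expectation nonnegative. Each $K_b$ has diagonals of size $S_1$, because $\omega_{b,d}$ can be hardwired. By (5), the change is at most $\frac12\sum_b\langle g,K_br_b\rangle\le3\theta$.

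There are $2N$ switches in all. Hence $C$ distinguishes $P_z^h$ from $U^h$ with advantage at least $\varepsilon-6N\theta\ge\varepsilon/2$. Since $h$ has polynomial size, a randomized circuit can generate these labels itself. Fixing its coins gives the required distinguisher. ∎

Applying Lemmas 3, 8 and 5 in that order gives the following.

**Lemma 9.** *Let $f$ be any target and $\mathbf z\in G^k$. If a circuit of size $S$ distinguishes $\mathrm{Mix}(\mathbf z)^f$ from random examples with advantage $\eta$, then*
$$\alpha_{n,N,m}\big(\mathrm{poly}(S,n,N,k,1/\eta)\big)\ge\frac{\eta}{6k}.$$
*The polynomial does not depend on $m$ or $f$.*

*Proof of Theorem 1.* Take $N=n^2$ and $\delta=1/n$. By (1), $T$ and $Q$ are polynomial in $n$. Lemma 2 gives correctness. By Lemma 9, a polynomial-size observer with non-negligible advantage would contradict XOR($m$). ∎

The same proof works for any inverse-polynomial $\delta$.

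*Proof of Theorem 2.* We first show that for every $c'$ there are constants $m\ge3$ and $\nu_0$ with
$$\alpha_{\nu,\nu^2,m}(\nu^{c'})<\nu^{-c'}\qquad\text{for all }\nu\ge\nu_0. \tag{6}$$
Otherwise there is a sequence $\nu_3<\nu_4<\cdots$, with $\nu_m\ge2^m$, such that the inequality fails for each pair $(\nu_m,m)$. Set $m(\nu)=m$ for $\nu_m\le\nu<\nu_{m+1}$. This function is admissible and violates the assumption.

By Lemma 9 there is an absolute constant $c_0$ such that, if the protocol is not $(Q^c,Q^{-c})$-covert, then $\alpha_{n,N,m}(Q^{c_0c})\ge Q^{-c_0c}$. Choose $m$ and $\nu_0$ from (6) with $c'=3c_0c$. Take $\delta=1/n$, $\nu=\max\{\nu_0,\lceil\sqrt{mT}\rceil\}$ and $N=\nu^2$. Then $n\le\nu$ and $n/\tau\le Q\le2\nu^2\le\nu^3$, and $Q=\mathrm{poly}(n,1/\tau)$.

A distinguisher may ignore all but the first $n$ coordinates of each vector, so $\alpha_{n,N,m}\le\alpha_{\nu,N,m}$. A failure of covertness would therefore contradict (6). Lemma 2 again gives correctness. ∎

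*Proof of Corollary 1.* We run the Frank–Wolfe method on a smoothed hinge loss. Let $J(t)$ equal $1-t+\varepsilon/2$ for $t\le1$, equal $(1+\varepsilon-t)^2/(2\varepsilon)$ on $[1,1+\varepsilon]$, and vanish for larger $t$. Then $J$ is convex, $|J'|\le1$, and $J'$ is $1/\varepsilon$-Lipschitz. It exceeds $\max\{0,1-t\}$ by between $0$ and $\varepsilon/2$. We minimize $\Phi(p)=\mathbf E\,J(yp(x))$ over the ball $\sum_s|\hat p(s)|\le\Lambda$, starting from $p=0$.

The gradient at $p$ is $g(x)=\mathbf E[yJ'(yp(x))\mid x]$. Run the encoder afresh and give the decoder the values $y_jJ'(y_jp(x_j))$. By Lemma 2, its list contains the $\tau$-heavy coefficients of $g$. Estimate all listed coefficients to within $\tau$ from fresh uniform queries. Among the functions $\pm\Lambda\chi_s$ with $s\in\mathcal L$, let $v$ have the smallest estimated inner product with $g$. Then $\langle g,v\rangle$ is within $2\Lambda\tau$ of its minimum over the ball, which is $-\Lambda\max_s|\hat g(s)|$. This also holds when $g$ has no $\tau$-heavy coefficient.

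Update $p\leftarrow(1-\mu)p+\mu v$ with $\mu=\varepsilon^2/(8\Lambda^2)$. By convexity and smoothness, the optimality gap $\Gamma$ becomes at most
$$(1-\mu)\Gamma+2\mu\Lambda\tau+2\mu^2\Lambda^2/\varepsilon=(1-\mu)\Gamma+\mu\varepsilon/2 .$$
Initially $\Gamma\le2$, so $\Gamma\le\varepsilon$ after $\lceil\mu^{-1}\ln(4/\varepsilon)\rceil$ rounds. Predict a label whose mean is $p(x)$ clipped to $[-1,1]$. Its error is at most $\Phi(p)/2$, which gives the stated bound.

An inverse-polynomial failure probability per round suffices. The batches of queries are independent and non-adaptive, and each is covert. A hybrid argument that hardwires the other batches shows that their concatenation is covert. ∎

### 2.5 Resilience Against Tampering

A *tampering adversary* is a circuit that reads the whole honest transcript. It outputs replacement labels $y\in\{\pm1\}^Q$, which go to the decoder, and a vector $s\in G$ that it hopes the decoder will miss. Let
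$$\rho=\frac1Q\sum_{j=1}^Qy_j\chi_s(x_j).$$
This models both an intermediary in front of an arbitrary target and an efficient stateful server. The labels $y$ need not come from any fixed function. As in Lipton's codes for computationally bounded channels [19], the secret order prevents the adversary from aiming its errors.

**Theorem 4.** *In the setting of Theorem 1, every polynomial-size tampering adversary satisfies*
$$\Pr\big[|\rho|\ge\tau\text{ and }s\notin\mathcal L\big]\le\delta\tau^2+n^{-\omega(1)}.$$

*Proof.* Fix $i$ and $w\ne w'$. We bound the mean of $X=\xi_{w,i}\xi_{w',i}$ and apply Lemma 1.

Condition on $M$, on all the indices drawn in step 2 of the encoder, and on the values, positions and honest labels of the shares of $w$ and $w'$. The rest of the transcript is $\mathrm{Mix}(\mathbf z)^f$ for a fixed $\mathbf z\in G^{T-2}$. A polynomial-size circuit computes $X$ from it by running the adversary, and $|X|\le(n+1)^2$. Apply Lemma 9 to the tests $\mathbf 1[X>t]$ and integrate over $t$. This shows that replacing the rest of the transcript by random examples changes $\mathbf EX$ by $n^{-\omega(1)}$, uniformly over the conditioning.

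Make this replacement and remove the conditioning. By (2), the adversary now sees $Q$ random examples that are independent of $(I_w,I_{w'},i_w,i_{w'})$. Fix these examples, which fixes $y$, $s$ and $\rho$. Averaging over $i_w$ and $i_{w'}$ gives
$$\mathbf EX=\mathbf E\big[(A_w-\rho^m)(A_{w'}-\rho^m)\big],$$
where the $2m$ positions are drawn from $[Q]$ without replacement. If they were drawn with replacement, the two factors would be independent with mean zero. The two ways of drawing are within statistical distance $2m^2/Q$, and the product lies in $[-4,4]$. Hence $\mathbf EX\le16m^2/Q$ in the modified experiment.

Lemma 1 now applies to the real experiment with $\beta=16m^2/Q+n^{-\omega(1)}$. Since $Q\ge mT$ and $\tau^{-2m}$ is polynomial, the probability in question is at most $\tau^{-2m}(4n^2+16nm)/T+n^{-\omega(1)}$. By (1), the first term is at most $\delta\tau^2$. ∎

**Corollary 2.** *In the same setting, suppose the adversary changes at most a $\zeta$ fraction of the labels. With probability at least $1-2\delta-n^{-\omega(1)}$, the list contains every $s$ with $|\hat f(s)|\ge2\zeta+2\tau$.*

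*Proof.* Fix such an $s$ and let the adversary output it. The labeled queries are pairwise independent random examples. By Chebyshev's inequality, their empirical correlation with $\chi_s$ is within $\tau$ of $\hat f(s)$ except with probability $1/(Q\tau^2)\le\delta\tau^2$. Tampering moves it by at most $2\zeta$, which leaves $|\rho|\ge\tau$. Apply Theorem 4 and take a union bound over at most $\tau^{-2}$ vectors $s$. ∎

The verifiable learners of [5] use trusted examples to detect tampering, and may then abort. Ours uses no trusted examples and does not certify the answers, but it recovers the coefficients that survive in them.

## 3 Conclusion and Open Problems

Under the planted XOR assumption, a learner can find Fourier coefficients of any degree in full view of an efficient observer. This holds for arbitrary targets, and even when the observer edits the answers.

The main remaining question is whether polynomial time and negligible advantage can be had together for $\tau=1/\mathrm{poly}(n)$. For $f=\tau\chi_s$, the answers to non-adaptive queries form a noisy codeword of a linear code, and covertness rules out zero-sum sets of constantly many queries. A non-adaptive solution would therefore give binary linear codes of polynomial length and unbounded dual distance that can be decoded in polynomial time from noise rate $1/2-n^{-\Omega(1)}$. We know of no such codes. It is also open whether Theorem 1 can be based on LPN with constant noise, and whether it extends from parities to quadratic polynomials.

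## References

[1] S. Agrawal, S. Saha, N. I. Schwartzbach, A. Vanukuri, and P. N. Vasudevan. $k$-SUM in the sparse regime. CRYPTO 2024.

[2] A. Anand, M. C. Caro, A. Karchmer, and S. Mutreja. Covert quantum learning: Privately and verifiably learning from quantum data. arXiv:2510.07193, 2025.

[3] B. Balle, J. Bell, A. Gascón, and K. Nissim. Differentially private summation with multi-message shuffling. arXiv:1906.09116, 2019.

[4] A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. J. ACM, 2003.

[5] R. Canetti and A. Karchmer. Covert learning: How to learn with an untrusted intermediary. TCC 2021.

[6] M. Christ and S. Gunn. Pseudorandom error-correcting codes. CRYPTO 2024.

[7] V. Feldman, P. Gopalan, S. Khot, and A. K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. SIAM J. Comput., 2009.

[8] A. Gascón, Y. Ishai, M. Kelkar, B. Li, Y. Ma, and M. Raykova. Computationally secure aggregation and private information retrieval in the shuffle model. CCS 2024.

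[9] B. Ghazi, R. Pagh, and A. Velingker. Scalable and differentially private distributed aggregation in the shuffled model. arXiv:1906.08320, 2019.

[10] O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. STOC 1989.

[11] P. Gopalan, A. T. Kalai, and A. R. Klivans. Agnostically learning decision trees. STOC 2008.

[12] J. Holmgren and R. Jawale. Locally covert learning. ITC 2023.

[13] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Cryptography from anonymity. FOCS 2006.

[14] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Cryptographic sensing. CRYPTO 2019.

[15] J. C. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. J. Comput. Syst. Sci., 1997.

[16] A. T. Kalai and V. Kanade. Potential-based agnostic boosting. NIPS 2009.

[17] A. Karchmer. Theoretical limits of provable security against model extraction by efficient observational defenses. SaTML 2023.

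[18] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. SIAM J. Comput., 1993.

[19] R. J. Lipton. A new approach to information theory. STACS 1994.

[20] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.
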